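# A near-optimal quantum algorithm for marginal Fisher analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marginal Fisher analysis (MFA) reduces the dimension of labeled data by solving a generalized eigenvalue problem defined by two neighbor graphs. For $N$ samples and error $\varepsilon$, the existing quantum algorithm takes time $\tilde O(N^{3/2}/\varepsilon)$, most of which goes into building the intrinsic graph. We show that this graph need not be built. With the same data access and normalization, we perform MFA in time $\tilde O(N/\varepsilon)$ for all $\varepsilon\ge N^{-1/2}$, the range covered by the earlier bound. We also prove an unconditional lower bound of $\Omega(N/\varepsilon)$, so both exponents are optimal. A second algorithm handles unnormalized data under spectral conditions. Its running time can remain nearly linear in $N$ even when the dimension is proportional to $N$. The results extend to enhanced MFA and multiple MFA.

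**Keywords:** quantum machine learning, dimensionality reduction, marginal Fisher analysis, block-encoding, query lower bound

## 1. Introduction

Dimensionality reduction is often the first step in learning from a large dataset, and it can be one of the most expensive. This has motivated quantum algorithms for principal component analysis [1] and linear discriminant analysis [2]. Methods that use the local geometry of the data are harder to accelerate, because their matrices depend on a nearest-neighbor graph that is not part of the input.

Marginal Fisher analysis (MFA) [3] is such a method. Its intrinsic graph joins nearby samples of one class, and its penalty graph joins nearby samples of different classes. It seeks a projection that contracts edges of the first kind relative to those of the second. Enhanced MFA (EMFA) [4] and multiple MFA (MMFA) [5] use other penalty graphs. For $N$ samples in dimension $M$, the direct classical algorithm takes time $O(N^2M+M^3)$.

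Li, Song, Qin, Li and Gao [6] gave a quantum algorithm, QMFA, with complexity $\tilde O(N^{3/2}/\varepsilon)$ when the Frobenius norm of the data and the conditioning parameters are constants. Its last stage costs $\tilde O(N/\varepsilon^2)$, so this bound presupposes $\varepsilon\ge N^{-1/2}$. To our knowledge it is the best published bound. The factor $N^{3/2}$ comes from one neighbor search per sample, and Ref. [6] leaves its reduction open. The same cost occurs in quantum neighborhood preserving embedding [7] and exponential locality preserving projection [8]. Better generalized eigensolvers [9–11] do not remove it, since they assume access to the matrices.

In this paper, we obtain three results.

1. MFA can be performed in time $\tilde O(N/\varepsilon)$ in the setting of Ref. [6], with no assumption on eigenvalue gaps or initial states (Theorem 1).
2. When the smallest eigenvalues are separated, the data can be projected on the exact eigenvectors at a cost only linear in the Frobenius norm (Theorem 2). For samples of constant norm and constant spectral parameters, this gives $\tilde O(N)$ at fixed precision, where the complexity formula of Ref. [6] gives $\tilde O(N^{5/2})$.
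3. Every quantum algorithm needs $\Omega(N/\varepsilon)$ queries in the setting of the first result (Theorem 3).

Both algorithms start from a bound on every intrinsic edge that can be computed from the sample norms before any neighbor is known. The first combines it with norm-based matrix sampling [12]. Czumaj and Sohler [13] earlier used sampling to estimate the total length of a neighbor graph without building it. The second evaluates edges in superposition and works with a factor of the scatter matrix. Related uses of factors appear in quantum spectral clustering [14] and discriminant analysis [11]. Other borrowed techniques are credited where they are used.

Section 2 defines the problem and collects the tools. Section 3 describes the algorithms, Section 4 gives their complexities and the lower bound, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Preliminaries

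### 2.1. Classical marginal Fisher analysis and its variants

Let $X\in\mathbb R^{N\times M}$ have nonzero rows $x_1,\dots,x_N$, divided into $n_{\rm c}$ classes. Write $a_i=x_i/\|x_i\|$ and $\eta=\max_i\|x_i\|$. As in the final bound of Ref. [6], we treat $n_{\rm c}$, the neighbor counts $k_1,k_2$ and the target dimension $m<M$ as constants. Each class has at least $2k_1$ samples.

The intrinsic graph joins $i$ and $j$ if $j\in\mathcal N(i)$ or $i\in\mathcal N(j)$, where $\mathcal N(i)$ lists the $k_1$ nearest neighbors of $x_i$ in its class. The penalty graph contains, for each class, the $k_2$ shortest pairs with exactly one endpoint in that class. It has $r=O(1)$ edges. EMFA takes the other endpoint only from the classes with the nearest means, and MMFA takes $k_2$ pairs for every two classes.

Let $L$ and $L^{\rm P}$ be the two Laplacians, let $\mu>0$, and put

$$A=X^{\rm T}LX,\qquad B=X^{\rm T}L^{\rm P}X+\mu I.$$

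The generalized eigenvalue problem (GEP) $Au=\lambda Bu$ has eigenvalues $0\le\lambda_1\le\dots\le\lambda_M$. MFA projects the data on the first $m$ eigenvectors. Setting $\omega_{ij}=1/2$ for mutual neighbors and $\omega_{ij}=1$ otherwise, we have

$$A=\sum_i\sum_{j\in\mathcal N(i)}\omega_{ij}(x_i-x_j)(x_i-x_j)^{\rm T}.\tag{1}$$

Reference [6] allows errors in the distances, the eigenvalues and the output coordinates. We formalize them with tolerances $\varepsilon_d,\varepsilon_y\in(0,1)$ and $\varepsilon_\lambda>0$.

**Definition 1 (admissible graphs).** A choice of $k$ pairs from a set of candidates is *admissible* if no chosen squared length exceeds an unchosen one by more than $\varepsilon_d\eta^2$. The two graphs are admissible if all choices defining them are.

**Definition 2 (approximate MFA).** Vectors $y_1,\dots,y_N\in\mathbb R^m$ are a *correct output* if there are admissible graphs and pairwise $B$-orthogonal unit vectors $u_1,\dots,u_m$ such that, for all $i$ and $j$,

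$$\frac{u_j^{\rm T}Au_j}{u_j^{\rm T}Bu_j}\le\lambda_j+\varepsilon_\lambda,\qquad |y_{ij}-\langle u_j,x_i\rangle|\le\varepsilon_y\|x_i\|.\tag{2}$$

### 2.2. Quantum access and block-encoding

As in Ref. [6], the labels and $X$ are held in quantum random access memory (QRAM), with $X$ in the data structure of Ref. [15]. This structure stores the entries of each row and a binary tree of partial sums of their squares. It supplies entries, norms and the map $|i\rangle|0\rangle\mapsto|i\rangle|a_i\rangle$ in polylogarithmic time. Another vector with $d$ entries can be stored in the same way in time $\tilde O(d)$.

The notation $\tilde O$ hides polylogarithmic factors in all parameters, including $M$ and inverse failure probabilities. Arithmetic uses polylogarithmically many bits, and we disregard rounding. Diagonalizing a definite $d\times d$ pencil costs $\tilde O(d^3)$.

**Lemma 1 (estimation and search).** The following hold with high probability.

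(a) If a circuit of cost $T$ prepares $|0\rangle z+|\perp\rangle$, where $|\perp\rangle$ has a nonzero flag, then $\|z\|$ can be estimated within $\delta$ in time $\tilde O(T/\delta)$. In particular, the inner product of two stored unit vectors can be estimated within $\delta$ in time $\tilde O(1/\delta)$ [16].

(b) Suppose a circuit of cost $T$, given an index, estimates the corresponding one of $n$ numbers within $\delta\ge0$ with probability at least $2/3$. Then an index whose number is within $2\delta$ of the minimum can be found in time $\tilde O(\sqrt n\,T)$ ([17]; [18], Theorem 2.4).

A unitary $U$ is a *block-encoding* of $C$ with normalization $\alpha_C$ if $\langle0,p|U|0,l\rangle=C_{pl}/\alpha_C$. Under products, normalizations multiply and costs add. A convex combination of two unitaries has a block-encoding with normalization one [19].

**Lemma 2 (filtering and amplification; [19], Corollary 18, Theorem 27 and Lemma 29).** Let $\zeta>0$. The costs below are polylogarithmic in $1/\zeta$.

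(a) Let $C$ have a block-encoding of cost $T$, let $\mathcal I$ be an interval, and let $0<\Delta\le\alpha_C$. At cost $\tilde O(T\alpha_C/\Delta)$ one can block-encode $f(\sqrt{C^{\rm T}C})$ with normalization one. Here $f:[0,\alpha_C]\to[0,1]$ is at least $1-\zeta$ on $\mathcal I$ and at most $\zeta$ at distance $\Delta$ or more from $\mathcal I$.

(b) If a circuit of cost $T$ prepares $|0\rangle z+|\perp\rangle$ and $\|z\|\ge b$, then $z/\|z\|$, including its phase, can be prepared within error $\zeta$ at cost $\tilde O(T/b)$.

We take $\zeta$ and the failure probabilities of these subroutines to be sufficiently small inverse polynomials in the parameters. Their combined effect is then negligible.

## 3. Quantum algorithm

### 3.1. Marginal Fisher analysis by edge sampling

**Stage 1: Specifying the graphs**

(i) *The penalty graph.* A squared distance can be computed directly, or estimated within $\varepsilon_d\eta^2/2$ by Lemma 1(a). This takes time $\tilde O(\tau_0)$, where $\tau_0=\min\{M,1/\varepsilon_d\}$.

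Apply Lemma 1(b) $k$ times, removing the selected candidate each time. The resulting choice is admissible, because every finally unchosen candidate was available in every round. There are at most $N^2$ candidate pairs, so the penalty graph costs $\tilde O(N/\varepsilon_d)$.

(ii) *The intrinsic graph.* Sort each class by norm. Let $\rho_i$ be the $(k_1+1)$-th smallest norm in the class of $x_i$, and define

$$J_i=\{j\ne i\text{ in the class of }x_i:\ \|x_j\|\le2\|x_i\|+\rho_i\},$$

$$w_i=3\|x_i\|+\rho_i,\qquad \alpha^2=k_1\sum_iw_i^2 .$$

Each $J_i$ is a prefix of a sorted class with $i$ removed, so this preprocessing takes time $\tilde O(N)$. The next lemma is proved in Appendix A.

**Lemma 3 (edge bounds from norms).** We have $|J_i|\ge k_1$, and an admissible choice of $\mathcal N(i)$ within $J_i$ is admissible within the whole class. Moreover,

$$\|x_i\|+\|x_j\|\le w_i\quad(j\in J_i),\qquad \alpha^2\le20k_1\|X\|_{\rm F}^2.$$

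Consequently, $\operatorname{Tr}A\le\alpha^2$ whenever $\mathcal N(i)\subseteq J_i$ for all $i$.

We compute $\mathcal N(i)\subseteq J_i$ only when it is first requested, at cost $\tilde O(\sqrt N\tau_0)$, and then store it. Each search uses fresh randomness and is independent of the earlier ones. For the analysis, we may therefore suppose that all $N$ lists were drawn beforehand. With probability at least $0.99$, they and the penalty edges define one pair of admissible graphs.

**Stage 2: Solving the GEP**

Put

$$\Lambda=\left\lceil\frac{20k_1\|X\|_{\rm F}^2}{\mu\varepsilon_\lambda}\right\rceil,\qquad d=\min\{M,\ m+2\Lambda\}.\tag{3}$$

A prime will denote restriction to the first $d$ coordinates. Neighbors are still determined by distances in $\mathbb R^M$.

Draw $i$ with probability $k_1w_i^2/\alpha^2$, and then draw $j$ uniformly from $\mathcal N(i)$. Request $\mathcal N(j)$ to find $\omega_{ij}$, and form

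$$Y=\frac{\alpha^2}{w_i^2}\,\omega_{ij}(x_i'-x_j')(x_i'-x_j')^{\rm T}.\tag{4}$$

Let $\hat A$ be the mean of $s$ independent draws. Solve the GEP of $(\hat A,B')$ classically. Normalize its first $m$ $B'$-orthogonal eigenvectors and pad them with zeros to obtain $u_1,\dots,u_m$.

**Lemma 4 (accuracy of the sampled GEP).** For some $s=\tilde O(\Lambda^2/d)$, with probability at least $0.99$ the vectors $u_j$ are $B$-orthogonal and satisfy the first inequality in Eq. (2).

The proof is in Appendix B. Coordinates are discarded only when $M>m+2\Lambda$. In that case the proof shows that $\lambda_m\le\varepsilon_\lambda/2$, so the tolerance does not distinguish the first $m$ eigenvalues from zero. This is a property of the problem at that precision, and it applies to Ref. [6] as well.

**Stage 3: Computing the compressed vectors**

Store each $u_j$ in QRAM. Estimate every $\langle u_j,a_i\rangle$ within $\varepsilon_y$ by Lemma 1(a), and multiply by $\|x_i\|$ to obtain $y_{ij}$.

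### 3.2. Marginal Fisher analysis for unnormalized data

If all samples have norm about one and $\mu\varepsilon_\lambda$ is constant, then $\Lambda$ is of order $N$ and sampling is too expensive. We then access the intrinsic graph in superposition.

Let $u_j^*$ be the exact unit eigenvectors of $(A,B)$. Define

$$\theta_j=\frac{u_j^{*\rm T}X^{\rm T}L^{\rm P}Xu_j^*}{u_j^{*\rm T}Bu_j^*},$$

the share of the denominator that comes from the class margin. The algorithm is given $\gamma,\beta>0$ such that

$$\sqrt{\lambda_{j+1}}-\sqrt{\lambda_j}\ge\gamma,\qquad \beta^2\le\frac1M+\frac{\theta_j}{r}\qquad(1\le j\le m).\tag{5}$$

The choice $\beta=M^{-1/2}$ is always valid. We write

$$\chi=\frac{\|X\|_{\rm F}}{\gamma\sqrt\mu},\qquad \kappa=\frac{\|B\|}{\mu},\qquad \tau=\min\{M,\varepsilon_d^{-2}\}.$$

**Stage 1: Block-encoding the edges**

Construct the penalty graph as before. For the intrinsic graph, a noisy search could return different lists on different calls, and we cannot afford to store every list. We instead make all estimated distances deterministic functions of one random seed.

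**Lemma 5 (implicit intrinsic graph).** After preprocessing in time $\tilde O(N+\tau)$, an intrinsic graph is fixed that is admissible with probability at least $0.99$. For this graph, a matrix $Z$ with $Z^{\rm T}Z=A$ has a block-encoding with normalization $\alpha$ and cost $\tilde O(\sqrt N\tau)$, up to negligible error.

**Stage 2: Preparing the eigenvectors**

We filter the singular values of $ZB^{-1/2}$, starting from a random vector biased toward the span of the penalty edges.

**Lemma 6 (eigenvector circuits).** Assume Eq. (5). With probability at least $0.97$, one can construct circuits that prepare $|u_1^*\rangle,\dots,|u_m^*\rangle$, each with a fixed sign and negligible error. The construction and each subsequent use cost

$$T_u=\tilde O\big(\sqrt{\kappa N}\,\tau\chi/\beta\big).$$

Furthermore, $M\le N$ and $M=O(\chi^2)$.

Lemmas 5 and 6 are proved in Appendix C.

**Stage 3: Computing the compressed vectors**

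Estimating each inner product separately would cost $\tilde O(NT_u/\varepsilon_y)$. The general method of Ref. [20] uses $\tilde O(\sqrt N/\varepsilon_y)$ state preparations. In the following lemma, proved in Appendix D, their number depends only logarithmically on $N$.

**Lemma 7 (simultaneous readout).** Suppose that a circuit of cost $T$ prepares a real unit vector $u\in\mathbb R^M$. All $N$ numbers $\langle a_i,u\rangle$ can be estimated within $\varepsilon$, with any prescribed constant failure probability, in time

$$\tilde O\left(\frac N\varepsilon+\frac{T+M+\sqrt{NM}}{\varepsilon^2}\right).$$

### 3.3. Enhanced and multiple marginal Fisher analysis

Both algorithms use the penalty graph only as a list of $O(1)$ edges. For MMFA, we apply Lemma 1(b) to each pair of classes.

For EMFA, a class mean divided by $\eta$ is a combination of the $a_i$ with nonnegative coefficients of sum at most one. Store the square roots of these coefficients. A linear combination of state preparations, followed by a Hadamard test and Lemma 1(a), gives the squared distances between means within $\varepsilon_d\eta^2/2$. We then search the pairs from the selected classes.

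In both cases the penalty graph costs $\tilde O(N/\varepsilon_d)$.

## 4. Complexity analysis

**(i) Complexity of the sampling algorithm**

**Theorem 1.** With probability at least $2/3$, the algorithm of Subsection 3.1 returns a correct output for MFA, EMFA or MMFA, together with the nonzero entries of $u_1,\dots,u_m$. Its running time is

$$\tilde O\left(\frac N{\varepsilon_d}+\frac N{\varepsilon_y}+\sqrt N\,\Lambda\Big(\Lambda+\frac1{\varepsilon_d}\Big)+\Lambda^3\right).\tag{6}$$

In particular, if $\|X\|_{\rm F}^2/\mu=O(1)$ and $\varepsilon_d=\varepsilon_\lambda=\varepsilon_y=\varepsilon\ge N^{-1/2}$, the time is

$$\tilde O(N/\varepsilon).$$

*Proof.* Correctness follows from Lemmas 1, 3 and 4. Preprocessing and the penalty graph cost $\tilde O(N/\varepsilon_d)$.

At most $2s$ lists are requested, at total cost $\tilde O(s\sqrt N\tau_0)$. If $d=M$, then $s\tau_0\le sM=\tilde O(\Lambda^2)$. If $d<M$, then $s=\tilde O(\Lambda)$, so $s\tau_0=\tilde O(\Lambda/\varepsilon_d)$.

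Forming and solving the small GEP costs $\tilde O(sd^2+d^3)=\tilde O(\Lambda^3)$. Stage 3 costs $\tilde O(d+N/\varepsilon_y)$. This proves Eq. (6).

In the special case, $\Lambda=O(1/\varepsilon)$, and both $\sqrt N/\varepsilon^2$ and $1/\varepsilon^3$ are at most $N/\varepsilon$. ∎

**Table 1.** Costs in the setting of Ref. [6], up to polylogarithmic factors.

| Step | QMFA [6] | Theorem 1 |
|---|---|---|
| Intrinsic graph | $N^{3/2}/\varepsilon$ | $N+\sqrt N/\varepsilon^2$ |
| Penalty graph | $N/\varepsilon$ | $N/\varepsilon$ |
| GEP | $\sqrt N/\varepsilon$ per run | $1/\varepsilon^3$, once |
| Compressed vectors | $N/\varepsilon^2$ | $N/\varepsilon$ |
| Total for $\varepsilon\ge N^{-1/2}$ | $N^{3/2}/\varepsilon$ | $N/\varepsilon$ |

**(ii) Complexity for unnormalized data**

**Theorem 2.** With probability at least $0.98$, the algorithm of Subsection 3.2 fixes admissible graphs for MFA, EMFA or MMFA. If they satisfy Eq. (5), then with probability at least $0.9$ it outputs numbers with

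$$|y_{ij}-\langle u_j^*,x_i\rangle|\le\varepsilon_y\|x_i\|\quad\text{for all }i,j,$$

for one choice of signs of the eigenvectors. Its running time, including all state preparations, is

$$\tilde O\left(\frac N{\varepsilon_d}+\frac N{\varepsilon_y}+\frac{\sqrt{\kappa N}\,\tau\chi}{\beta\varepsilon_y^2}\right).\tag{7}$$

*Proof.* Apply Lemma 7 to each circuit of Lemma 6, with failure probability $1/(100m)$. Since $M\le\sqrt{NM}=O(\sqrt N\chi)$ and $\beta\le\sqrt2$, the last term of Eq. (7) absorbs the terms involving $M$. ∎

Two cases illustrate this bound.

First, suppose that $\lambda_{j+1}-\lambda_j\ge\varepsilon_\lambda$ for $j\le m$. Lemma 3 gives $\sum_j\lambda_j\le\Lambda\varepsilon_\lambda$, so $M\le\Lambda+1$ and $\lambda_{m+1}\le\Lambda\varepsilon_\lambda/(M-m)$. We may take $\gamma=\frac12\sqrt{\varepsilon_\lambda(M-m)/\Lambda}$ and $\beta=M^{-1/2}$, which gives $\chi/\beta=O(\Lambda)$. In the setting of Table 1, projection on the exact eigenvectors therefore costs $\tilde O(N/\varepsilon+\sqrt N/\varepsilon^4)$.

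Second, suppose that the sample norms and $\mu,\gamma,\beta$ are of constant order. Then $\kappa=O(1)$ and $\chi=O(\sqrt N)$, so the cost is $\tilde O(N/(\varepsilon_d^2\varepsilon_y^2))$. Equation (35) of Ref. [6] gives order $N^{5/2}$ for a single run of its eigensolver in this case. These conditions allow $M=\Theta(N)$. An example, with $k_1=k_2=m=1$ and $\varepsilon_d<1/2$, consists of the two classes $\{be_1\}\cup\{be_1+e_l:2\le l\le M\}$, $b=\pm1$.

**(iii) Lower bound**

**Theorem 3.** There is a constant $\varepsilon_0>0$ with the following property. Let $1/N\le\varepsilon\le\varepsilon_0$, and let all three tolerances equal $\varepsilon$. Any quantum algorithm that produces a correct output with probability at least $2/3$ makes $\Omega(N/\varepsilon)$ QRAM queries in the worst case. This holds already for two balanced classes, $k_1=k_2=m=1$, $\mu=1/2$ and $\|X\|_{\rm F}^2\le2$.

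The proof is in Appendix E. It requires only the compressed vectors as output. Since MFA, EMFA and MMFA coincide for two classes, it covers all three. Together with Theorem 1, it shows that their complexity in the setting of Table 1 is $\tilde\Theta(N/\varepsilon)$ for $N^{-1/2}\le\varepsilon\le\varepsilon_0$.

## 5. Conclusion

MFA needs the scatter matrix of the intrinsic graph, and that matrix can be used without listing the edges. This lowers the quantum complexity from $\tilde O(N^{3/2}/\varepsilon)$ to $\tilde O(N/\varepsilon)$, which is optimal up to logarithmic factors. For data that are not rescaled, coherent access to the edges and simultaneous readout keep the cost nearly linear under the conditions stated above.

We have not treated the kernel variant of Ref. [6], and we do not claim that the last term of Eq. (7) is optimal. The exact complexity for $\varepsilon<N^{-1/2}$ also remains open.

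## Appendix A: Proof of Lemma 3

The class of $x_i$ contains a set $K$ of $k_1$ other samples of norm at most $\rho_i$. These belong to $J_i$ and lie within distance $\|x_i\|+\rho_i$ of $x_i$. Any other member $l\notin J_i$ of the class, $l\neq i$, satisfies

$$\|x_l-x_i\|\ge\|x_l\|-\|x_i\|>\|x_i\|+\rho_i.$$

It is therefore farther from $x_i$ than every member of $K$.

Let $\mathcal N(i)$ be admissible within $J_i$. If $\mathcal N(i)=K$, it is admissible in the whole class. Otherwise some $t\in K$ is unchosen, and for every $j\in\mathcal N(i)$ and every $l$ as above,

$$\|x_i-x_j\|^2\le\|x_i-x_t\|^2+\varepsilon_d\eta^2\le\|x_i-x_l\|^2+\varepsilon_d\eta^2.$$

This proves the first assertion.

The bound $\|x_i\|+\|x_j\|\le w_i$ follows from the definition of $J_i$. In a class of size $n\ge2k_1$, at least $n-k_1\ge n/2$ samples have norm at least $\rho_i$. Summing over classes gives $\sum_i\rho_i^2\le2\|X\|_{\rm F}^2$. By the triangle inequality,

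$$\sum_iw_i^2\le(3+\sqrt2)^2\|X\|_{\rm F}^2\le20\|X\|_{\rm F}^2.$$

The trace bound follows from Eq. (1). ∎

## Appendix B: Proof of Lemma 4

Fix the graphs, and put

$$d_0=d-m+1,\qquad \ell=\frac{\Lambda\varepsilon_\lambda}{d_0},\qquad \delta=\frac{d_0}{12\Lambda}.$$

Then $d/m\le d_0\le3\Lambda$, $\delta\le1/4$ and $\delta\ell=\varepsilon_\lambda/12$.

Let $\lambda_j'$ be the eigenvalues of $(A',B')$. Since $B'\succeq\mu I$, their sum is at most $\alpha^2/\mu\le\Lambda\varepsilon_\lambda$. Hence $\lambda_m\le\lambda_m'\le\ell$, where the first inequality is the min–max principle. If $d=M$, then $\lambda_j'=\lambda_j$. If $d<M$, then $\ell<\varepsilon_\lambda/2$. In both cases,

$$\lambda_j'\le\lambda_j+\varepsilon_\lambda/2\qquad(j\le m).\tag{B1}$$

The ordered pair $(i,j)$ is drawn with probability $w_i^2/\alpha^2$. Equation (1) and Lemma 3 give $\mathbb EY=A'$ and $0\preceq Y\preceq\alpha^2I$.

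Let $Q=A'+\ell B'\succeq\ell\mu I$ and $\bar Y=Q^{-1/2}YQ^{-1/2}$. Then $0\preceq\bar Y\preceq d_0I$ and $\mathbb E\bar Y\preceq I$. Thus $\bar Y-\mathbb E\bar Y$ has norm at most $d_0$ and second moment at most $d_0I$.

The matrix Bernstein inequality [21] states that a sum of independent centered symmetric $d\times d$ matrices, each of norm at most $R$ and with total variance of norm at most $v$, has norm greater than $\delta$ with probability at most

$$2d\exp\left(-\frac{\delta^2}{2v+2R\delta/3}\right).$$

For the mean of $s$ draws we may take $R=v=d_0/s$. Choose $s=\lceil3d_0\delta^{-2}\ln(200d)\rceil=\tilde O(\Lambda^2/d)$. With probability at least $0.99$,

$$(1-\delta)A'-\delta\ell B'\preceq\hat A\preceq(1+\delta)A'+\delta\ell B'.\tag{B2}$$

Let $\hat\lambda_j$ be the eigenvalues of $(\hat A,B')$. The upper bound in Eq. (B2) gives $\hat\lambda_j\le\lambda_j'+2\delta\ell$ for $j\le m$. The lower bound then gives

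$$\frac{u_j^{\rm T}Au_j}{u_j^{\rm T}Bu_j}\le\frac{\lambda_j'+3\delta\ell}{1-\delta}\le\lambda_j'+\frac{4\delta\ell}{1-\delta}\le\lambda_j'+\frac49\varepsilon_\lambda.$$

Combine this with Eq. (B1). Padding with zeros turns $B'$-orthogonality into $B$-orthogonality. ∎

## Appendix C: Proofs of Lemmas 5 and 6

**Proof of Lemma 5.**

(i) *Fixed distance estimates.* If $M\le\varepsilon_d^{-2}$, use exact distances. Otherwise use Tang's inner product estimator [22] with shared seeds, as follows.

Given a uniform seed in $[0,1)$, descending the tree of $x_i$ selects coordinate $l$ with probability $a_{il}^2$. The ratio $a_{jl}/a_{il}$ has mean $\langle a_i,a_j\rangle$ and second moment at most one. A median of $O(\log N)$ means, each of $O(\varepsilon_d^{-2})$ such ratios, has error at most $\varepsilon_d/4$ except with probability $1/(100N^2)$.

Draw and store these $\tilde O(\tau)$ seeds once, and use them for all pairs. By the union bound, with probability at least $0.99$ all squared distances are estimated within $\varepsilon_d\eta^2/2$. Each estimate is now a fixed function of $(i,j)$, computable reversibly in time $\tilde O(\tau)$.

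(ii) *Neighbor lists.* Define $\mathcal N(i)$ as the $k_1$ members of $J_i$ with the smallest estimates, breaking ties by index. On the event above, these lists are admissible by Lemma 3. Lemma 1(b), with exact comparisons of the estimates, computes the sorted list in time $\tilde O(\sqrt N\tau)$ with failure probability $\zeta$.

Run this computation coherently, copy its answer, and undo it. This implements $|i\rangle|0\rangle\mapsto|i\rangle|\mathcal N(i)\rangle$ within error $2\sqrt\zeta$. The same bound holds on superpositions, because the register $i$ is preserved.

(iii) *Block-encoding.* Index the rows of $Z$ by $p=(i,t)$, $1\le t\le k_1$. If $j$ is the $t$-th member of $\mathcal N(i)$, let row $p$ be $z_p=\sqrt{\omega_{ij}}(x_i-x_j)$. Equation (1) gives $Z^{\rm T}Z=A$.

By Lemma 3, $z_p/w_i=c_1a_i+c_2a_j$ with $|c_1|+|c_2|\le1$. Compute $\mathcal N(i)$ and $\mathcal N(j)$, take this linear combination of state preparations, and uncompute the lists. We obtain a unitary $R$ with

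$$R|p\rangle|0\rangle|0\rangle=|p\rangle\big(|0\rangle z_p/w_i+|\perp\rangle\big).$$

The stored weights give a unitary $V$ with $V|0\rangle=\alpha^{-1}\sum_{i,t}w_i|i,t\rangle$. Then

$$\langle p,0,0|R^\dagger(V\otimes I)|0,0,l\rangle=Z_{pl}/\alpha.$$

A swap of registers completes the block-encoding. ∎

**Proof of Lemma 6.**

By Eq. (5), $\lambda_j\ge\gamma^2$ for all $j\ge2$. Thus $(M-1)\gamma^2\le\alpha^2/\mu$ and $M-1\le\operatorname{rank}L\le N-1$. This proves the two bounds on $M$. In particular, classical work of order $M$ fits within $T_u$.

(i) *Reduction to singular vectors.* A thin singular value decomposition of the $r$ penalty edge vectors gives, in time $\tilde O(M)$,

$$B=\mu I+\sum_{l=1}^{r'}b_lq_lq_l^{\rm T},$$

where $r'\le r$, $b_l>0$ and the $q_l$ are orthonormal. Store the $q_l$ and put $c_l=(1+b_l/\mu)^{-1/2}$. Then

$$G:=\sqrt\mu B^{-1/2}=\prod_{l=1}^{r'}\left(\frac{1+c_l}2I+\frac{1-c_l}2(I-2q_lq_l^{\rm T})\right).$$

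Each factor is a convex combination of two unitaries, so $G$ has a block-encoding with normalization one and cost $\tilde O(1)$.

Hence $C=ZB^{-1/2}$ has a block-encoding with normalization $\alpha_C=\alpha/\sqrt\mu=O(\gamma\chi)$ and cost $\tilde O(\sqrt N\tau)$. The matrix $C^{\rm T}C=B^{-1/2}AB^{-1/2}$ has orthonormal eigenvectors $v_j$ with eigenvalues $\sigma_j^2=\lambda_j$. They satisfy $u_j^*=Gv_j/\|Gv_j\|$ and $\|Gv_j\|\ge\kappa^{-1/2}$.

(ii) *Initial vector.* Let

$$g_0=r^{-1/2}\sum_l\xi_lq_l+M^{-1/2}\xi',$$

where the $\xi_l$ and the entries of $\xi'$ are independent standard Gaussians. Then $\mathbb E\|g_0\|^2\le2$. Since $\theta_j=\sum_l\frac{b_l}{b_l+\mu}\langle q_l,v_j\rangle^2$, the Gaussian $\langle g_0,v_j\rangle$ has variance at least $\theta_j/r+1/M\ge\beta^2$.

By Markov's inequality and the bound on the Gaussian density, with probability at least $0.98$ we have $\|g_0\|^2\le200$ and $|\langle g_0,v_j\rangle|\ge\beta/(100m)$ for all $j\le m$. Store $g=g_0/\|g_0\|$. Its overlap with each of these $v_j$ has absolute value at least $b=\beta/(1500m)$.

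(iii) *Locating the singular values.* We use bisection with filters, as in Lin and Tong [23], to find $t_j$ with $|t_j-\sigma_j|\le\gamma/4$ for $j=1,\dots,m$ in turn.

Set $a=0$ if $j=1$, and $a=t_{j-1}+\gamma/2$ otherwise. Then $\sigma_j\ge a$, while all earlier singular values are at most $a-\gamma/4$. For $t\ge a$, let $F_t$ be the filter of Lemma 2(a) for $[a,t]$ with $\Delta=\gamma/8$. We have

$$\sigma_j\le t\ \Rightarrow\ \|F_tg\|\ge(1-\zeta)b,\qquad \sigma_j\ge t+\gamma/8\ \Rightarrow\ \|F_tg\|\le\zeta.$$

Estimate this norm within $b/4$ and compare it with $b/2$. One outcome certifies $\sigma_j>t$, and the other certifies $\sigma_j<t+\gamma/8$.

Bisection from $[a,\alpha_C]$ therefore maintains endpoints with $t_-\le\sigma_j<t_++\gamma/8$. Stop when $t_+-t_-\le\gamma/8$, and take $t_j=t_-$. The cost is $\tilde O(\sqrt N\tau\chi/\beta)$.

(iv) *State preparation.* Let $F$ be the filter for $[t_j-\gamma/4,t_j+\gamma/4]$ with $\Delta=\gamma/8$. This interval contains $\sigma_j$ and is at distance at least $\gamma/2$ from every other singular value. Therefore

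$$\|GFg-\langle g,v_j\rangle Gv_j\|\le\zeta.$$

The second vector has norm at least $b/\sqrt\kappa$. Lemma 2(b) prepares $\operatorname{sign}\langle g,v_j\rangle\,u_j^*$ at cost $T_u$. The sign is the same on every call because $g$ is fixed. ∎

## Appendix D: Proof of Lemma 7

The proof uses randomized measurements in the manner of classical shadows [24]. These are followed by search-and-update steps of the kind used in quantum perceptrons [25] and shadow tomography [26]. Put $\delta=\varepsilon/9$, and pad the dimension to a power of two.

(i) *A classical estimate of $u$.* Let $H$ be the normalized Walsh–Hadamard matrix and $D$ a random diagonal sign matrix, stored in QRAM. Using the given circuit with a control qubit, prepare

$$\frac1{\sqrt2}\Big(|0\rangle\frac1{\sqrt M}\sum_l|l\rangle+|1\rangle HD|u\rangle\Big).$$

Apply a Hadamard gate to the first qubit and measure both registers. For the outcome $(b,l)$, record

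$$\xi=(-1)^b\sqrt M\,DHe_l\in\{\pm1\}^M.$$

This takes time $\tilde O(T+M)$. Given $D$, the outcome has probability $(1+\langle\xi,u\rangle)^2/(4M)$. For each of the $2M$ outcomes, exactly one $D$ produces a prescribed $\xi$. Hence $\xi$ has density $\frac12(1+\langle\xi,u\rangle)^2$ with respect to the uniform distribution on the cube. Expanding the square gives $\mathbb E\xi=u$.

Under the uniform distribution, the mean of $(1+\langle\xi,u\rangle)^4$ is at most $10$, and the mean of $e^{2t\langle a,\xi\rangle}$ is at most $e^{2t^2}$ for a unit vector $a$. By Cauchy–Schwarz, the measured vector satisfies

$$\mathbb Ee^{t\langle a,\xi\rangle}\le2e^{t^2}\qquad(t\in\mathbb R).$$

Thus $\langle a,\xi\rangle$ is sub-Gaussian with an absolute constant.

Let $\bar\xi$ be the mean of $n=\Theta(\delta^{-2}\log N)$ independent records. Hoeffding's inequality for sub-Gaussian variables [27] and a union bound give the first estimate below. The second follows from $\mathbb E\|\bar\xi-u\|^2\le M/n$ and Markov's inequality. With any prescribed constant failure probability,

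$$\max_i|\langle a_i,\bar\xi-u\rangle|\le\delta,\qquad \|\bar\xi-u\|=O(\delta\sqrt M).\tag{D1}$$

(ii) *Reducing its norm.* We find $h$ with $\|h\|=O(1)$ and $\max_i|\langle a_i,h-u\rangle|\le8\delta$. If $\delta\sqrt M\le1$, take $h=\bar\xi$. Otherwise start from $h=0$ and repeat the following steps.

1. Store $\bar\xi-h$. By Lemma 1, find $i$ for which $|\langle a_i,\bar\xi-h\rangle|$ is within $\delta$ of its maximum.
2. Compute an estimate $c$ of $\langle a_i,\bar\xi-h\rangle$ within $\delta$.
3. If $|c|\le5\delta$, stop. Otherwise replace $h$ by $h+ca_i$.

On stopping, $\max_i|\langle a_i,\bar\xi-h\rangle|\le7\delta$, and Eq. (D1) gives the required accuracy.

Before an update, put $t=\langle a_i,u-h\rangle$. Then $|c-t|\le2\delta$ and $|t|>3\delta$. The update changes $\|u-h\|^2$ by

$$(c-t)^2-t^2\le-5\delta^2.$$

Since $\|u-h\|^2$ starts at one, there are at most $1/(5\delta^2)$ updates, and $\|u-h\|\le1$ throughout. In particular, $\|h\|\le2$ and $\|\bar\xi-h\|=O(\delta\sqrt M)$. Each inner product estimate therefore costs $\tilde O(\sqrt M)$, and each round costs $\tilde O(M+\sqrt{NM})$.

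(iii) *Output.* Store $h$ and estimate all $\langle a_i,h\rangle$ within $\delta$, in time $\tilde O(M+N/\delta)$. The total error is at most $9\delta=\varepsilon$. Adding the three costs proves the lemma. ∎

## Appendix E: Proof of Theorem 3

We adapt Shi's average-sensitivity argument [28]. Since many outputs are correct, we first show that every correct output nearly determines its projection vector.

(i) *The instances.* Let $c>0$ be a small constant, fixed below, and take $\varepsilon_0=c/16$. Put

$$M=\lfloor c/\varepsilon\rfloor\ge16,\qquad n=\lfloor N/2\rfloor\ge M+1,\qquad \nu^2=\varepsilon/(4N).$$

Fix an orthonormal basis $h_1,\dots,h_M$ with $h_1=(1,\dots,1)/\sqrt M$.

The first class consists of the *long* samples $h_l/\sqrt M$, $2\le l\le M$, and $N-n-M+1\ge2$ copies of $\nu h_1$. The second consists of $x_i=\nu s_i/\sqrt M$, $1\le i\le n$, where the $s_i$ are the rows of an unknown matrix $S\in\{\pm1\}^{n\times M}$.

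Then $\|X\|_{\rm F}^2\le2$ and $\eta^2=1/M$. All sums of squares in the data structure are independent of $S$. Thus one QRAM query can be simulated with $O(1)$ queries to $S$.

(ii) *Correct projection vectors.* A long sample is at squared distance at most $5/(4M)$ from $\nu h_1$ and at squared distance $2/M$ from the other long samples. In every admissible graph it therefore selects a copy of $\nu h_1$. Each such copy selects another copy.

There are at most $N$ intrinsic edges. The matrix of edge vectors differs from one with rows $h_l/\sqrt M$, $l\ge2$, and otherwise zero rows, by at most $2\nu\sqrt N=\sqrt\varepsilon$ in norm. Hence every unit vector $u$ satisfies

$$\left|\sqrt{u^{\rm T}Au}-\sqrt{(1-\langle u,h_1\rangle^2)/M}\right|\le\sqrt\varepsilon.\tag{E1}$$

There are at most two penalty edges, each of squared length at most $4/M$, so $I/2\preceq B\preceq I$. Taking $u=h_1$ gives $\lambda_1\le2\varepsilon$.

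A vector $u$ witnessing a correct output consequently has $u^{\rm T}Au\le3\varepsilon$. By Eq. (E1),

$$1-\langle u,h_1\rangle^2\le(1+\sqrt3)^2\varepsilon M\le8c,$$

so $u$ is within $4\sqrt c$ of $h_1$ or $-h_1$.

(iii) *Decoding the output.* The first class contains a known positive multiple of each $h_l$. Divide the corresponding outputs by the sample norms, and let $\hat u$ have these coordinates in the basis $(h_l)$. The vector $\hat u$ depends only on the output.

For a correct output, $\|\hat u-u\|\le\varepsilon\sqrt M\le\sqrt c$. Thus $\hat u$ is within $5\sqrt c$ of $\pm h_1$. At most a fraction $100c$ of its standard coordinates can then satisfy $|\hat u_l|<1/(2\sqrt M)$.

Say that an output *fits* row $i$ of a sign matrix $S$ if

$$\left|\frac{y_i}{\nu}-\frac{\langle\hat u,s_i\rangle}{\sqrt M}\right|<\frac1{2M}.$$

Let $S$ be uniformly random. Since $n\ge M$, there is an absolute constant $C_0$ such that $\|S\|^2\le C_0n$ with probability at least $0.99$ ([27], Theorem 4.4.5). On this event, a correct output satisfies

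$$\sum_i\frac{\langle\hat u-u,s_i\rangle^2}{M}\le C_0n\varepsilon^2.$$

Because $\varepsilon\le1/(4M)$, each row that is not fitted contributes at least $1/(16M^2)$ to this sum. The fraction of such rows is at most $16C_0c^2$. Choose $c$ so that both $100c$ and $16C_0c^2$ are at most $0.01$.

(iv) *Flipping one sign.* Choose $(i,l)$ uniformly, and obtain $S'$ by flipping $S_{il}$. Run the algorithm on $S$. With probability at least $2/3-0.03$, its output fits row $i$ of $S$ and has $|\hat u_l|\ge1/(2\sqrt M)$. Such an output cannot fit row $i$ of $S'$, since the flip changes $\langle\hat u,s_i\rangle/\sqrt M$ by at least $1/M$.

The event that the output fits row $i$ of $S'$ therefore has average probability at most $1/3+0.03$ on input $S$. On input $S'$, which is also uniform, it has average probability at least $2/3-0.03$.

Defer all measurements, and let $\psi_S$ be the final state on input $S$. The probabilities of an event in two pure states differ by at most their Euclidean distance. Hence

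$$\mathbb E\|\psi_S-\psi_{S'}\|\ge1/4.\tag{E2}$$

After $q$ queries to $S$, the state is a vector-valued multilinear polynomial of degree at most $q$:

$$\psi_S=\sum_{|K|\le q}\hat\psi_K\prod_{t\in K}S_t,\qquad \sum_K\|\hat\psi_K\|^2=1.$$

Parseval's identity gives

$$\mathbb E\|\psi_S-\psi_{S'}\|^2=\frac4{nM}\sum_K|K|\,\|\hat\psi_K\|^2\le\frac{4q}{nM}.$$

Together with Eq. (E2), this yields $q\ge nM/64=\Omega(N/\varepsilon)$. ∎

## References

[1] Lloyd S, Mohseni M and Rebentrost P 2014 *Nat. Phys.* **10** 631

[2] Cong I and Duan L 2016 *New J. Phys.* **18** 073011

[3] Yan S, Xu D, Zhang B, Zhang H J, Yang Q and Lin S 2007 *IEEE Trans. Pattern Anal. Mach. Intell.* **29** 40

[4] Huang P and Chen C 2009 *International Conference on Artificial Intelligence and Computational Intelligence*, pp. 403–407

[5] Huang Z, Zhu H, Zhou J T and Peng X 2019 *IEEE Trans. Ind. Electron.* **66** 9798

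[6] Li J, Song Y, Qin S, Li W and Gao F 2025 *Chin. Phys. B* **34** 120302

[7] Pan S J, Wan L C, Liu H L, Wu Y S, Qin S J, Wen Q Y and Gao F 2021 arXiv:2110.11541

[8] Li Y M, Liu H L, Pan S J, Qin S J, Gao F and Wen Q Y 2023 arXiv:2306.09606

[9] Shao C and Liu J P 2022 *Proc. R. Soc. A* **478** 20210797

[10] Low G H 2026 arXiv:2610.01125

[11] Ahammad M 2026 arXiv:2612.20026

[12] Frieze A, Kannan R and Vempala S 2004 *J. ACM* **51** 1025

[13] Czumaj A and Sohler C 2020 "Sublinear time approximation of the cost of a metric $k$-nearest neighbor graph", *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*

[14] Kerenidis I and Landman J 2021 *Phys. Rev. A* **103** 042415

[15] Kerenidis I and Prakash A 2016 arXiv:1603.08675

[16] Brassard G, Høyer P, Mosca M and Tapp A 2002 *Contemp. Math.* **305** 53

[17] Dürr C and Høyer P 1996 arXiv:quant-ph/9607014

[18] Chen Y and de Wolf R 2021 arXiv:2110.13086

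[19] Gilyén A, Su Y, Low G H and Wiebe N 2018 arXiv:1806.01838

[20] Huggins W J, Wan K, McClean J, O'Brien T E, Wiebe N and Babbush R 2021 arXiv:2111.09283

[21] Tropp J A 2012 *Found. Comput. Math.* **12** 389

[22] Tang E 2019 *Proceedings of the 51st Annual ACM Symposium on Theory of Computing*, pp. 217–228

[23] Lin L and Tong Y 2020 *Quantum* **4** 372

[24] Huang H Y, Kueng R and Preskill J 2020 *Nat. Phys.* **16** 1050

[25] Wiebe N, Kapoor A and Svore K M 2016 arXiv:1602.04799

[26] Aaronson S 2018 *Proceedings of the 50th Annual ACM Symposium on Theory of Computing*, pp. 325–338

[27] Vershynin R 2018 *High-Dimensional Probability* (Cambridge: Cambridge University Press)

[28] Shi Y 1999 arXiv:quant-ph/9904107
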